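\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Leaving Kociemba's Subgroup Can Save\\ an Unbounded Factor on Large Rubik's Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once a cube position lies in Kociemba's subgroup, how much can be gained by
leaving the subgroup again? On the ordinary cube the distance tables suggest
very little. We ask the question for the $N\times N\times N$ cube in the slice
turn metric, taking the subgroup generated by all half turns and all turns
about one axis. For every large $N$ we give an explicit position for which
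leaving saves a factor $\Omega(\log\log N/\log\log\log N)$. The reason is that
the full cube can count modulo eleven cheaply and the subgroup cannot. For the
subgroup generated by half turns alone, we obtain a factor $(\log N)^{1-o(1)}$.
In the other direction, a position in Kociemba's subgroup that can be reached by
turning each inner layer at most $t\ge2$ times can be solved inside the subgroup
in $t^{O(1)}N$ moves.
\end{abstract}

\section{Introduction}

Fast cube solvers work in phases. Kociemba's solver first uses the full move set
$S$ to reach a subgroup $H$. It then finishes with a smaller set $A$, made up of
the half turns and the turns about the vertical axis. On the way to his bound of
25 moves, Rokicki \cite[Table~1]{rok} compared the distances $d_S$ and $d_A$ over
all of $H$. The two distributions are close, and both end at 18. So the
restriction to $A$ is nearly free on the $3\times3\times3$ cube.

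We ask whether this is a property of the subgroup or an accident of size. On the
$N\times N\times N$ cube, is
\[
d_A(p)=O(d_S(p)+N)\qquad\mbox{for all }p\in H,
\]
with a constant independent of $N$? The term $N$ lets the restricted solver turn
every layer a few times for free. Without it, a counterexample might show only
that a few face turns cannot be imitated without touching every layer.

The answer is no. We prove the following, with all distances in the slice turn
metric.
\begin{enumerate}
\item For all large $N$, an explicit $p\in H$ has $d_S(p)\ge N$ and
\[
d_A(p)/d_S(p)=\Omega(\log\log N/\log\log\log N).
\]
The loss remains if the solver may begin with $\varepsilon d_S(p)$ unrestricted
moves, for a fixed $\varepsilon>0$ (Theorem~\ref{main}).
\item Let $B$ be the set of half turns. For all large $N$, an explicit
$p\in\langle B\rangle$ has $d_B(p)\ge(\log N)^{1-o(1)}(d_A(p)+N)$
(Theorem~\ref{half}).
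\item If $p\in H$ can be reached by turning each inner layer at most $t\ge2$
times, then $d_A(p)\le t^{O(1)}N$ (Theorem~\ref{upper}). The corresponding
statement for half turns is false.
\end{enumerate}
Both lower bounds come from one lemma, which extracts a short branching program
from an arbitrary short move sequence. No computer search is used.

\section{Layers, Moves, and Clusters}

Place the cube at $[-h,h]^3$, where $h=N/2$ and the third axis is vertical. We
name each sticker by its center. A \emph{move} turns one layer through 90, 180 or
270 degrees. When $N$ is odd we keep the three central layers fixed. Let $S$ be
the set of all moves and $B$ the set of half turns. Let $A$ consist of $B$ and
all turns of horizontal layers, and put $H=\langle A\rangle$. For $N=3$ these are
the $S$, $A$ and $H$ of \cite{rok}.

A \emph{position} is a permutation of the stickers, and $d_S,d_A,d_B$ denote word
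length. Our upper bounds restore every sticker. Our lower bounds apply to any
sequence that makes each face a single color, so they also hold when stickers of
equal color cannot be told apart. Logarithms are to base 2, and all implied
constants are absolute.

A move of an outer layer is a \emph{face move}. Any other move turns a layer at
some coordinate $\pm i$ with $i>0$, and we call $i$ its \emph{index}. There are
$\lfloor N/2\rfloor-1$ indices. We write $X_i,Y_i,Z_i$ for quarter turns of the
layers at coordinate $+i$ on the three axes. The \emph{load} of a sequence is the
largest number of its moves that share an index.

Let $\mathcal O$ be the group of the 24 rotations of the whole cube. Its orbits on
stickers are the \emph{clusters}, and every move preserves every cluster. For
distinct indices $i,j$, the \emph{oblique} cluster $C(i,j)$ is the orbit of
$(i,j,h)$. It differs from $C(j,i)$, which contains $(i,j,-h)$. A cluster that is
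not oblique is affected only by face moves and by moves of at most one index.

We identify $C(i,j)$ with $\mathcal O$ through the base point $(i,j,h)$. A face
move then induces a permutation of $\mathcal O$ that does not depend on $i$ or
$j$. A move of index $i$ induces one that does not depend on $j$, a move of index
$j$ induces one that does not depend on $i$, and all other moves act trivially.

The cluster $C(i,j)$ splits into three \emph{octets}, according as the third
coordinate is $\pm h$, $\pm i$ or $\pm j$. We call the first the \emph{polar}
octet and the others the \emph{side} octets. Moves in $A$ preserve each octet, so
they act through
\[
\Gamma=\Sym(8)^3 .
\]
Every $\gamma\in\Gamma$ satisfies $\gamma^{840}=1$, and 11 does not divide 840.

We multiply from left to right and write $[a,b]=aba^{-1}b^{-1}$. Two standard
facts are used throughout. If the supports of $a$ and $b$ meet in exactly one
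point, then $[a,b]$ is a 3-cycle on that point and its two preimages; we apply
this to each cluster or octet separately. Also, a family of 3-cycles whose
supports form a connected hypergraph generates the alternating group on their
union.

\section{Kociemba's Algorithm and Earlier Bounds}

Kociemba's algorithm, as described in \cite{rok}, lists the sequences that take a
position into $H$ in order of increasing length, and completes each with moves
from $A$. Applied to whole cosets of $H$, the method gave the bound of 25, and
later the exact diameter 20 of the ordinary cube \cite{rkdd}.

For large cubes, Demaine, Demaine, Eisenstat, Lubiw and Winslow \cite{ddelw}
showed that the diameter is $\Theta(N^2/\log N)$. Mrzyglocki, Rokicki,
Perroni-Scharf and Demaine \cite{mrpd} recently brought the upper bound within a
factor $1.15+o(1)$ of the lower bound. Optimal solving is NP-complete \cite{der}.
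The superlinear lower bounds for the cube that we know of all come from counting
sequences. Counting does not distinguish $S$ from $A$ beyond a constant factor,
since both have $\Theta(N)$ elements, and we know of no earlier asymptotic
comparison of the two distances.

We borrow instead from the theory of programs over finite groups. Barrington
\cite{bar} showed that commutators can evaluate Boolean formulas. Barrington and
Straubing \cite{bs} and Cai and Lipton \cite{cl} proved lower bounds of order
$K\log\log K$ for certain programs in $K$ variables. Their bounds do not apply
directly to the cube. An instruction of such a program reads one variable, whereas
a cube solver may decide when to turn a layer by any rule at all.
Section~\ref{local} removes this difficulty.

\section{Working on Many Clusters at Once}

The first half of the next lemma is the bulk operation of \cite{ddelw}. We prove
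it again because we need to know when it stays inside $A$.

\begin{lemma}\label{bulk}
Let $I,J$ be disjoint nonempty sets of indices, and let $\gamma$ be an even
permutation of $\mathcal O$. Some sequence applies $\gamma$ to every $C(i,j)$ with
$i\in I$ and $j\in J$, and fixes all other stickers. It has $O(1)$ face moves,
$O(1)$ moves of each index in $I\cup J$, and no other moves. If $\gamma$ is
supported on the polar octet, all its moves can be taken from $A$.
\end{lemma}

\begin{proof}
Let $a=\prod_{i\in I}X_i$. Let $b$ be $\prod_{j\in J}X_j^2$ conjugated by a quarter
turn of the top face, so that on that face it moves the lines $(\cdot,j,h)$ in
place of the lines $(j,\cdot,h)$. Off the top face, the stickers moved by $b$ have
first coordinate in $J\cup\{\pm h\}$. So the stickers moved by both $a$ and $b$
are exactly the $(i,j,h)$ with $i\in I$ and $j\in J$.

Hence $[a^2,b]$, which uses only $A$, applies one 3-cycle to each of these
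clusters and does nothing else. The cycle has one sticker on top and two on the
bottom. Its conjugates by turns of those two faces generate $\Alt(8)$ on the polar
octet.

Likewise $[a,b]$ gives a 3-cycle with two polar stickers and one side sticker. By
conjugating with face moves, and by rotating the whole sequence about the vertical
axis, we can make this any side sticker. So we generate $\Alt(24)$. Only finitely
many $\gamma$ occur, so a bounded number of these sequences suffices.
\end{proof}

\section{Boards and Schedules}

Both lower bounds use the same layout. Take integers $1\le d<K\le q$ with $q$
prime, and put
\[
\Omega=\{1,\dots,K\}\times\F_q,\qquad k=|\Omega|=Kq,\qquad Q=q^{d+1}.
\]
A \emph{curve} is the graph $\{(i,\varphi(i)):1\le i\le K\}$ of a polynomial
$\varphi$ over $\F_q$ of degree at most $d$. There are $Q$ curves. Two of them
share at most $d$ points, and each point lies on a fraction $1/q$ of them. Note
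that $k\le Q$.

Take $m\ge10k$, write $[m]=\{1,\dots,m\}$, and put $n=m^k$. A \emph{board} is a set
of $2n$ indices, divided into $n$ \emph{rows} and $n$ \emph{columns}. The rows are
named by the vectors $x\in[m]^\Omega$ and the columns by the vectors
$y\in[m]^\Omega$. We write $C(x,y)$ for the cluster of row $x$ and column $y$. When
$N\ge4n+2$, we fix as many disjoint boards as fit. Their number $s$ satisfies
$sn=\Theta(N)$.

Given a move sequence and a board, the \emph{schedule} $w$ lists, in order, the
moves whose index is on the board. We call these moves \emph{letters}. Each belongs
to one row or one column. The \emph{label} of a letter is $\sigma g\sigma^{-1}$,
where $g$ is the permutation of $\mathcal O$ that it induces on the clusters
$C(x,y)$ of its row or column, and $\sigma$ is the product of all earlier face
moves.

Let $w(x,y)$ be the ordered product of the labels belonging to row $x$ or column
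$y$. The sequence acts on $C(x,y)$ as $w(x,y)$ followed by the product of all its
face moves. Therefore, if the sequence solves $p$,
\begin{equation}\label{same}
w(x,y)=w(x',y')\ \Longrightarrow\
p\mbox{ shows the same colors on }C(x,y)\mbox{ and }C(x',y').
\end{equation}

Suppose row $x$ has labels $g_1,\dots,g_R$. Let $\lambda_t$ be the product of the
first $t$ labels of column $y$, and $\lambda$ the product of all of them. If $t_r$
letters of the column precede letter $r$ of the row, then
\begin{equation}\label{prod}
w(x,y)=F_1F_2\cdots F_R\,\lambda,\qquad F_r=\lambda_{t_r}\,g_r\,\lambda_{t_r}^{-1}.
\end{equation}

\section{Localizing a Schedule}\label{local}

In general $t_r$ depends on every coordinate of $x$ and $y$. We show that, in a
short schedule, it depends on at most $d$ coordinates once we restrict to suitable
rows and columns. Some letters may be \emph{marked}; these will be the moves of
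phase one.

\begin{lemma}\label{loc}
Suppose a schedule has at most $Qn/100$ letters, of which at most $kn/100$ are
marked. Then we can choose a curve $L$, two vectors in $[m]^{\Omega\setminus L}$
that differ in every coordinate, and a set $\D\subseteq[m]^L$ of density at least
\[
\delta=(2^{11}Q^4\log m)^{-Q},
\]
with the following properties. Here $x(u)$ and $y(u)$ denote the two vectors
extended by $u\in[m]^L$.
\begin{enumerate}
\item[(a)] The rows $x(u)$, $u\in\D$, all have the same sequence of labels and
marks. So do the columns $y(u)$.
\item[(b)] For each letter number $r$ of these rows there is a set $E_r\subseteq L$
with $|E_r|\le d$ such that, for $u,v\in\D$, the number $t_r$ for row $x(u)$ and
column $y(v)$ depends only on $u|_{E_r}$ and $v|_{E_r}$. It takes one fixed value
whenever these restrictions are equal.
\item[(c)] The set $E_r$ is nonempty for at most $dQ/(10q)$ letters $r$, and for at
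most $dK/10$ marked ones.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the place of each letter in the schedule, its \emph{time}, as a string of
$b=\lceil\log(Qn)\rceil$ bits. Put $\eta=1/((b+1)Q^4)$. For $0\le j\le b$, let
$\pi_{r,j}(x)$ be the first $j$ bits of the time of letter $r$ of row $x$; use
zeros if there is no such letter. For $V\subseteq\Omega$, define
\[
\rho^{r,j}_V(x)=\Pr_{x'}\bigl[\pi_{r,j}(x')=\pi_{r,j}(x)\bigm| x'|_V=x|_V\bigr],
\]
with $x'$ uniform. This measures how well the coordinates in $V$ predict the
prefix. It is positive, equals 1 for $j=0$, and does not increase with $j$.

\medskip\noindent\emph{Intersecting two predictions.}
For fixed $r,j,V,V'$ and uniform $x$, we claim that
\begin{equation}\label{meet}
\rho^{r,j}_{V\cap V'}(x)\ \ge\ \eta\,\rho^{r,j}_V(x)\,\rho^{r,j}_{V'}(x)
\end{equation}
fails with probability at most $\eta$. For a fiber $\Phi$ of $\pi_{r,j}$, let
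$\phi_V$ be the conditional probability of $\Phi$ given $x|_V$. Given
$x|_{V\cap V'}$, the variables $\phi_V$ and $\phi_{V'}$ are independent, and each
has mean $\phi_{V\cap V'}$. Reading $0/0$ as $0$, we get
\[
\mathbb E\Bigl[1_\Phi\frac{\phi_V\phi_{V'}}{\phi_{V\cap V'}}\Bigr]\le
\mathbb E\Bigl[\frac{\phi_V\phi_{V'}}{\phi_{V\cap V'}}\Bigr]=\Pr[\Phi].
\]
Summing over the fibers and applying Markov's inequality proves the claim.

For a row $x$ and a curve $L$, let $j_r(L)$ be the largest $j$ with
$\rho_L^{r,j}(x)\ge\eta$. Order the curves by decreasing $j_r$, breaking ties by a
fixed rule, and let $L_r,L'_r$ be the first two. They depend only on $x$ and $r$.
Put $E_r=L_r\cap L_r'\cap L$, so that $|E_r|\le d$.

\medskip\noindent\emph{A random row and column.}
Choose $L$ and $x$ uniformly and independently. Choose $y$ uniformly subject to
$y|_L=x|_L$. Call the triple \emph{good} if it meets these seven conditions.
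\begin{enumerate}
\item Row $x$ and column $y$ have at most $Q/10$ letters together.
\item $x$ and $y$ differ at every point outside $L$.
\item $L\ne L_r$ for all $r\le Q/10$.
\item Inequality (\ref{meet}) holds for all $r\le Q/10$ and all $j$, whenever $V'$
is a curve and $V$ is an intersection of two curves, possibly equal.
\item For $r,r'\le Q/10$, if letter $r$ of the row and letter $r'$ of the column
exist and their times share the first $j$ bits, then $j\le j_r(L)$.
\item At most $dQ/(10q)$ letters of the row have $E_r\ne\emptyset$.
\item At most $dK/10$ marked letters of the row have $E_r\ne\emptyset$.
\end{enumerate}
Each fails with probability at most $1/10$. For 1 this is Markov's inequality. The
same goes for 6 and 7, since $\Pr[E_r\ne\emptyset\mid x]\le d/q$. For 2, 3 and 4 the
union bound gives $k/m$, $1/10$ and $(Q/10)(b+1)Q^3\eta$.

For 5, fix $L,y,r,r',j$, so that $x$ is uniform subject to $x|_L=y|_L$. A failure
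requires $x$ to lie in one specified fiber of $\pi_{r,j}$, and that fiber to have
conditional probability below $\eta$. The total probability is at most
$(Q/10)^2(b+1)\eta<1/10$.

Thus a triple is good with probability at least $3/10$. Fix $L$ and the parts of
$x$ and $y$ outside $L$ so that $(L,x(u),y(u))$ is good for at least $3/10$ of all
$u\in[m]^L$.

Consider a good triple and a letter $r$ of its row, and let $j=j_r(L)$. By 3, we
have $j\le j_r(L'_r)\le j_r(L_r)$. So $\rho^{r,j}\ge\eta$ for each of the three
curves. Two applications of 4 give
\begin{equation}\label{heavy}
\rho^{r,j}_{L_r\cap L'_r}(x)\ge\eta^3,\qquad \rho^{r,j}_{E_r}(x)\ge\eta^5 .
\end{equation}
List in lexicographic order the values of $\pi_{r,j}$ that have conditional
probability at least $\eta^5$ given $x|_{E_r}$. There are at most $\eta^{-5}$ of
them, and by (\ref{heavy}) they include $\pi_{r,j}(x)$. Call its place in the list
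the \emph{rank} of letter $r$.

\medskip\noindent\emph{Signatures.}
For each good $u$, merge the letters of row $x(u)$ and column $y(u)$ in time order.
For each letter record whether it belongs to the row or the column, its label, its
mark, and the length of the common prefix of its time and the next one. For letter
$r$ of the row also record $E_r$, $j_r(L)$ and its rank. This is the
\emph{signature} of $u$.

Since $24!<2^{80}$, one entry has fewer than $2^{82}(b+1)^2Q^2\eta^{-5}$ possible
values. So there are at most $(2^{83}(b+1)^7Q^{22})^{Q/10}$ signatures. Let $\D$
consist of the good $u$ with the most frequent signature. Its density is at least
$(2^{10}(b+1)Q^3)^{-Q}$. This is at least $\delta$, because
$b+1\le\log Q+k\log m+2\le2Q\log m$. Properties (a) and (c) are immediate.

For (b), fix a row letter $r$ and a column letter $r'$. The signature determines
their order in $x(u),y(u)$. It also determines the length $j$ of their common
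prefix, which is the minimum of the recorded lengths between them. By 5,
$j\le j_r(L)$. The rank is fixed, so on $\D$ the prefix $\pi_{r,j}(x(u))$ is a
function $\psi(u|_{E_r})$.

Now take any $u,v\in\D$. The time of letter $r$ of $x(u)$ begins with
$\psi(u|_{E_r})$, followed by a bit fixed by the signature. The time of letter $r'$
of $y(v)$ begins with $\psi(v|_{E_r})$, followed by the opposite bit. These two
strings differ, so they decide which letter comes first. If $u|_{E_r}=v|_{E_r}$, the
order is the one in the signature. Counting over $r'$ gives (b).
\end{proof}

By (a) and (b), each factor in (\ref{prod}) for $w(x(u),y(v))$ is now a function
$F_r(u,v)$ of $u|_{E_r}$ and $v|_{E_r}$ alone, and $\lambda$ is constant.

\section{Counting to Eleven}

We first show that a word over $\Gamma$ which reads each variable only a few times
must overlook some set of 840 variables. Write $e=840$.

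\begin{lemma}\label{cancel}
Let $c\ge1$. Consider a word over at least $e((|\Gamma|+1)e^2c^2)^c$ variables, each
occurring at most $c$ times, in which every occurrence carries an element of
$\Gamma$. Then there is a set of exactly $e$ variables such that the ordered product
of the elements at their occurrences is 1.
\end{lemma}

\begin{proof}
Keep a family $\mathcal F$ of at least $e(ec)^{2c}$ variables that all carry the
same sequence of elements. If that sequence is empty we are done. Otherwise we
maintain a division of the word into segments, such that within each segment all
variables of $\mathcal F$ occur the same positive number of times. We start with one
segment, and there can never be more than $c$. The \emph{span} of a variable in a
segment runs from its first occurrence there to its last.

Suppose some gap between adjacent places lies inside at least $|\mathcal F|/(ce^2)$
spans. Cut the segment at that gap. Among the variables whose spans were cut, keep
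those with the most frequent number of occurrences to the left of the cut. This
shrinks $\mathcal F$ by a factor of at most $(ec)^2$. Repeat while possible. At the
end, $|\mathcal F|\ge e$.

If two spans overlap, one contains the gap just before the start of the other. Hence
fewer than $|\mathcal F|^2/e^2$ pairs of variables overlap in some segment. A random
$e$-subset of $\mathcal F$ contains a given pair with probability at most
$e^2/|\mathcal F|^2$. So some $e$-subset has disjoint spans in every segment. Its
product over any one segment is an $e$th power, and hence is 1.
\end{proof}

For each integer $c\ge2$, choose the parameters
\begin{equation}\label{par1}
d=1,\qquad K=22e\bigl((|\Gamma|+1)e^2c^2\bigr)^c,\qquad cK/2\le q\le cK,\qquad
m=2^{q^3},
\end{equation}
with $q$ prime. Note that 11 divides $K$. Let $\nu(x,y)$ be the number of points of
$\Omega$ at which $x$ and $y$ agree.

In $\mathcal O$, let $o$ be a top sticker and let $o_1,\dots,o_4$ be the bottom
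stickers. Put $\alpha=(o\ o_1\ o_2)$ and $\beta=(o\ o_3\ o_4)$. Our position $p$
applies the 3-cycle $[\alpha,\beta]$ to the cluster $C(x,y)$ of every board whenever
11 divides $\nu(x,y)$, and fixes everything else. This 3-cycle changes the colors.
Lemma~\ref{bulk}, applied to one cluster at a time, shows that $p\in H$.

\begin{proposition}\label{eleven}
With the parameters (\ref{par1}) and $N\ge4n+2$, we have $d_S(p)=O(ksn)$. Any
solution of $p$ consisting of at most $ksn/300$ moves from $S$, followed by moves
from $A$, has length greater than $Qsn/300$.
\end{proposition}

\begin{proof}
\emph{The short solution.}
Let $\tau$ be an 11-cycle through $o$ and ten side stickers. For each $a\in\Omega$
and $z\in[m]$, use Lemma~\ref{bulk} to apply $\tau$ to the rows with $x_a=z$ and the
columns with $y_a=z$. This takes $O(kn)$ moves per board and applies
$\tau^{\nu(x,y)}$ to $C(x,y)$. Applying $\alpha$ or $\beta$ to a whole board takes
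$O(n)$ moves. So in $O(kn)$ moves we can apply
\[
[\tau^{\nu(x,y)}\alpha\,\tau^{-\nu(x,y)},\ \beta]
\]
to every $C(x,y)$. If 11 divides $\nu(x,y)$, this is $[\alpha,\beta]$. Otherwise the
two supports are disjoint and it is trivial.

\medskip\noindent\emph{Choosing a board.}
Suppose a solution of the stated form has length at most $Qsn/300$, and mark the
moves of its first phase. Fewer than a third of the boards have more than $Qn/100$
letters, and fewer than a third have more than $kn/100$ marked ones. Apply
Lemma~\ref{loc} to a remaining board. Each $E_r$ has at most one point, and at most
$q/10$ of them are nonempty. Let $f_r$ be the value of $F_r(u,v)$ when $u$ and $v$
agree on $E_r$.

\medskip\noindent\emph{Extracting a program.}
Write $L=\{a_1,\dots,a_K\}$. We build sets
$\D=\D_0\supseteq\D_1\supseteq\dots\supseteq\D_K$. All but at most $m^{K-1}$ points
$u\in\D_{i-1}$ have a \emph{partner} $v\in\D_{i-1}$ that differs from $u$ exactly at
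$a_i$. Choose one for each such $u$, and record the tuple of values $F_r(u,v)$ over
the $r$ with $E_r=\{a_i\}$. Let $\D_i$ consist of the points with the most frequent
tuple, and call its entries $f'_r$.

As long as the sets have size at least $2m^{K-1}$, the total loss is a factor of at
most $2^K(24!)^{q/10}\le2^{9q}$. Here $\delta=(2q)^{-11q^2}$ and $q>840$, so
$2^{-9q}\delta m\ge2$. Hence the sets do stay that large, and we can fix
$u\in\D_K$.

Let $T\subseteq L$. Start at $u$ and run through $i=K,\dots,1$. If $a_i\in T$, move
to the partner chosen at stage $i$; otherwise stay. After step $i$ the current point
lies in $\D_{i-1}$, and coordinate $a_i$ changes at no other step. We end at a point
$v\in\D$ that differs from $u$ exactly on $T$, with
\begin{equation}\label{prog}
F_r(u,v)=\begin{cases}f'_r&\mbox{if }E_r\cap T\ne\emptyset,\\
f_r&\mbox{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\emph{The contradiction.}
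Call $a\in L$ \emph{usable} if $E_r=\{a\}$ for at most $c$ letters $r$, none of them
marked. Since $q\le cK$, part (c) of Lemma~\ref{loc} shows that at least $4K/5$
points are usable.

All unmarked labels lie in one conjugate $\Gamma'$ of $\Gamma$, determined by the
face moves of the first phase. Let $\mu$ be the product of the marked labels of the
column. For unmarked $r$ we have $\lambda_{t_r}\in\mu\Gamma'$, so $f_r$ and $f'_r$
lie in $\mu\Gamma'\mu^{-1}\cong\Gamma$. Let $P_r$ be the product of the $f_{r'}$ over
unmarked $r'<r$. For unmarked $r$ with $E_r\neq\emptyset$, put
$\gamma_r=P_rf'_rf_r^{-1}P_r^{-1}$. If $T$ consists of usable points, the marked
factors are unchanged, and (\ref{prog}) telescopes to
\[
\prod_{r\ \mathrm{unmarked}}F_r(u,v)=
\Bigl(\prod_{r:\,E_r\cap T\ne\emptyset}\gamma_r\Bigr)\prod_{r\ \mathrm{unmarked}}f_r .
\]
Apply Lemma~\ref{cancel} with the usable points as variables. It gives a set $T$ of
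size 840 for which the bracket is 1. Then $w(x(u),y(v))=w(x(u),y(u))$.

But $\nu(x(u),y(u))=K$ is divisible by 11, while $\nu(x(u),y(v))=K-840$ is not. So
$p$ scrambles one of these clusters and leaves the other solved, contradicting
(\ref{same}).
\end{proof}

\section{Half Turns}

For half turns the obstruction is the degree of a polynomial, and it gives a much
larger gap. For each large $d$, choose
\begin{equation}\label{par2}
K=2d+1,\qquad 2^d\le q\le2^{d+1},\qquad \log m=q^{d+4},
\end{equation}
with $q$ prime. Let $\nu_\ell(x,y)$ count the points of $\{\ell\}\times\F_q$ at which
$x$ and $y$ agree. Call $(x,y)$ \emph{active} if $\nu_1,\dots,\nu_K$ are all even.

The supports of $X_i^2$ and $Y_j^2$ meet only at $(i,j,\pm h)$. So $[X_i^2,Y_j^2]$
consists of one 3-cycle in the polar octet of $C(i,j)$ and one in that of $C(j,i)$.
Let $p\in\langle B\rangle$ be the product of these commutators over the active pairs
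of every board, with $i$ the index of the row and $j$ that of the column.

\begin{proposition}\label{halfprop}
With the parameters (\ref{par2}), $d$ large and $N\ge4n+2$, the position $p$ is a
product of $O(K^2qsn)$ moves from $A$ with load $O(K^2q)$. However,
$d_B(p)>Qsn/100$.
\end{proposition}

\begin{proof}
Let $\tau$ be an involution in $\Alt(8)$ on the polar octet. As before, $O(qn)$ moves
from $A$, with load $O(q)$, apply $\tau^{1+\nu_\ell(x,y)}$ to each cluster $C(x,y)$
of a board. Involutions generate $\Alt(8)$. So at the same cost we can apply any
chosen 3-cycle of the octet where $\nu_\ell$ is even, and the identity elsewhere.

Every 3-cycle is a commutator of two 3-cycles, and the commutator of two such
sequences tests both conditions \cite{bar}. A balanced tree of commutators tests all
$K$ conditions with $O(K^2)$ of these sequences. The clusters $C(j,i)$ are treated in
the same way. This proves the first claim.

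Now suppose at most $Qsn/100$ half turns solve $p$. Some board satisfies the
hypothesis of Lemma~\ref{loc}, with no marks. Choose $u^0,u^1\in[m]^L$ uniformly and
independently. For $z\in\{0,1\}^L$, let $u^z$ take its coordinate $a$ from $u^{z_a}$.
By $K$ applications of the Cauchy--Schwarz inequality, all the $u^z$ lie in $\D$ with
probability at least $\delta^{2^K}$. Since
\[
2^K\log(1/\delta)=O(d^2q^{d+3})=o(\log m),
\]
this probability exceeds $K/m$. So we can fix $u^0,u^1$ that differ in every
coordinate and have all $u^z\in\D$. The curve meets each set $\{\ell\}\times\F_q$
once. Hence the pair $(x(u^0),y(u^z))$ is active only when $z$ is the all-ones vector
$\mathbf 1$.

Half turns preserve the set of four stickers
\[
(i,j,h),\quad(-i,-j,h),\quad(i,-j,-h),\quad(-i,j,-h)
\]
in $C(i,j)$. So they permute the three ways of splitting this set into two pairs. The
colors display one such splitting, and the 3-cycle in $p$ changes it. A solution must
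restore the splitting. Thus the image of $w(x,y)$ in $\Sym(3)$ determines whether
$(x,y)$ is active.

View $\Sym(3)$ as the maps $\xi\mapsto\pm\xi+\theta$ of $\F_3$. The factor
$F_r(u^0,u^z)$ is conjugate to $g_r$, so its sign does not depend on $z$. Its
translation part depends on at most $d$ bits of $z$. By (\ref{prod}), the image of
$w(x(u^0),y(u^z))$ has constant sign, and its translation part $\theta(z)$ is a
polynomial over $\F_3$ of degree at most $d$. As $\theta(z)=\theta(\mathbf 1)$ only
for $z=\mathbf 1$, we obtain
\[
1-(\theta(z)-\theta(\mathbf 1))^2=\prod_{a\in L}z_a\qquad\mbox{on }\{0,1\}^L .
\]
The left side has degree at most $2d<K$. This contradicts the uniqueness of
multilinear representations.
\end{proof}

\section{Bounding the Loss}

The short solution in Proposition~\ref{eleven} turns each layer many times. Any
counterexample to our question must have unbounded load, in the following sense.

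\begin{theorem}\label{upper}
If $p\in H$ is the product of a sequence from $S$ of load at most $t$, where $t\ge2$,
then $d_A(p)\le t^{O(1)}N$.
\end{theorem}

\begin{proof}
\emph{Reduction to oblique clusters.}
The face moves in $A$ and the moves in $A$ of one index generate a group of bounded
order. Indeed, a bounded number of generators can act on a cluster of size at most 24
in only boundedly many ways.

Write $p$ as a product of moves from $A$, and push the face moves to the end by
conjugating the other moves. Then sort the conjugates by index, keeping their order
within each index. The result $p'$ can be written with $O(N)$ moves from $A$ and load
$O(1)$. It agrees with $p$ on every cluster that is not oblique, and has the same
parity as $p$ on every octet. So it suffices to produce $p''=pp'^{-1}$. This position
has a sequence of load $O(t)$, acts on each oblique cluster by an element of
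$\Alt(8)^3$, and fixes the other clusters.

\medskip\noindent\emph{A formula for $p''$.}
A \emph{test} is a condition $\alpha(i)<\beta(j)$, where $\alpha$ and $\beta$ are
real functions on the indices. Conditions on $i$ alone or on $j$ alone are special
cases. Identity (\ref{prod}) applies to any $C(i,j)$, with $i$ as the row and $j$ as
the column. It has $O(t)$ factors. Each is determined by data attached to $i$, data
attached to $j$, and $O(t)$ comparisons of times. Multiplying the factors in a
balanced tree, we express the statement ``$p''$ acts on $C(i,j)$ as $\gamma$'' by a
formula of depth $O(\log t)$ in tests, using negations and binary conjunctions.

\medskip\noindent\emph{Uniform permutations.}
We claim that any element of $\Alt(8)^3$ can be applied to all oblique clusters at
once with $O(N)$ moves from $A$, if we ignore the other clusters. Let
$X_+=\prod_iX_i$ and $Z_+=\prod_iZ_i$. Let $X_-,Z_-$ be the same turns of the inner
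layers with negative coordinate. These act alike on all oblique clusters. Each oblique
cluster has one sticker in each quadrant of each face.

Conjugate $X_-^2$ by a quarter turn of the top face. Its support then meets that of
$X_+^2$ in one sticker of the cluster. As in Lemma~\ref{bulk}, we get $\Alt(8)$ on the
polar octet.

The supports of $Z_+$ and $X_+^2$ meet at $(j,h,i)$ and $(i,-h,j)$. So $[Z_+,X_+^2]$
is a 3-cycle in each side octet. It moves exactly one sticker on each of the two faces
with first coordinate $\pm h$, and these two stickers lie in different octets. Its
commutator with a half turn of either face is therefore a single 3-cycle. That cycle
passes through both stickers of one octet on that face and one sticker on an adjacent
face. Its conjugates by powers of $Z_+Z_-$ connect the octet. This proves the claim.

\medskip\noindent\emph{Performing a test.}
Given a test, perturb $\alpha$ and $\beta$ to have distinct values without changing
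its outcomes. Choose two axes, and let $a_i,b_i$ be the half turns of the layers at
$+i$ on them. Play each $a_i$ at time $\alpha(i)$ and each $b_i$ at time $\beta(i)$.
Then play all the $a_i$, and then all the $b_i$. Finally, for each $i$ with
$\alpha(i)<\beta(i)$, play $[a_i,b_i]^{-1}$. This last step fixes the oblique clusters
and restores all the others.

On $C(i,j)$, the only overlaps among the four moves are between $a_i$ and $b_j$ and
between $a_j$ and $b_i$, each in one sticker. So there are two disjoint 3-cycles
$\kappa,\kappa'$ of $\mathcal O$ such that the sequence applies $\kappa$ when
$\alpha(i)<\beta(j)$ and $\kappa'$ when $\alpha(j)<\beta(i)$. The choice of axes places
$\kappa$ in any octet we like.

Take the commutator with a uniform 3-cycle of that octet which meets $\kappa$ once and
avoids $\kappa'$. Then conjugate by a uniform permutation. In $O(N)$ moves from $A$ we
have applied any desired 3-cycle of any octet to exactly those $C(i,j)$ that pass the
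test, fixing all other stickers.

Conjunctions are now commutators. Negations are obtained by inverting and multiplying
by the sequence for a test that is always true. A formula of depth $O(\log t)$ thus
costs $t^{O(1)}N$ moves. Writing each of the boundedly many $\gamma\in\Alt(8)^3$ as a
product of 3-cycles completes the proof.
\end{proof}

\section{Results}

It remains to express the two lower bounds in terms of $N$.

\begin{theorem}\label{main}
There is an $\varepsilon>0$ such that, for all large $N$, some $p\in H$ with
$d_S(p)\ge N$ has the following property. Every solution of $p$ consisting of at most
$\varepsilon d_S(p)$ moves from $S$, followed by moves from $A$, has length at least
\[
\varepsilon\,\frac{\log\log N}{\log\log\log N}\,d_S(p).
\]
In particular, $d_A(p)$ is at least this large.
\end{theorem}

\begin{proof}
With the parameters (\ref{par1}) we have $\log n=Kq^4$, so $\log\log n=O(c\log c)$.
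Take the largest $c$ for which $N\ge4n+2$. Then
$c=\Omega(\log\log N/\log\log\log N)$.

Proposition~\ref{eleven} gives $d_S(p)=O(ksn)$. Applied with an empty second phase, it
also gives $d_S(p)>ksn/300$, which exceeds $N$ for large $c$. If $\varepsilon$ is small,
the proposition covers every solution in the theorem. The length of such a solution
exceeds $Qsn/300\ge cksn/600$.
\end{proof}

So Kociemba's algorithm, run on these positions with this subgroup and a perfect second
phase, stays an unbounded factor from optimal until its first phase has reached a
constant fraction of the optimal length. This happens although the position is in $H$
before the search begins.

\begin{theorem}\label{half}
For all large $N$, some $p\in\langle B\rangle$ has
\[
d_B(p)\ \ge\ \frac{\log N}{2^{O(\sqrt{\log\log N})}}\,\bigl(d_A(p)+N\bigr).
\]
\end{theorem}

\begin{proof}
With the parameters (\ref{par2}) we have $\log n=Kq^{d+5}$, so $\log\log n=d^2+O(d)$.
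For the largest $d$ with $N\ge4n+2$, we also have $\log\log N=d^2+O(d)$. By
Proposition~\ref{halfprop}, the ratio of $d_B(p)$ to $d_A(p)+N$ is $\Omega(q^d/K^2)$,
which is at least $2^{d^2-O(d)}$.
\end{proof}

These positions have sequences of load at most $t=2^{O(d)}$, yet they need
$t^{\Omega(\log t)}N$ half turns. So Theorem~\ref{upper} has no analogue for
$\langle B\rangle$.

We have not determined the true growth rate of either worst-case ratio. The values of $N$
that our proofs require are also far beyond any physical cube. The results explain
nothing about the near agreement of the two distances for $N=3$, but they show that it
does not extend to all sizes, even up to a constant factor.

\section{Acknowledgements}

The question comes from Table~1 of \cite{rok}. The center commutators in
Lemma~\ref{bulk} are cubing folklore (see \cite[Table~4.1]{mrpd}), and their use in bulk
is from \cite{ddelw}. The evaluation of formulas by commutators is Barrington's
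\cite{bar}. Lemma~\ref{cancel} follows the idea, found in \cite{bs,cl}, of looking for
regularly arranged variables in a short program; its cutting procedure resembles the
sunflower argument of Erd\H{o}s and Rado \cite{er}. The curves are the designs of Nisan
and Wigderson \cite{nw}. The intersection step in Lemma~\ref{loc} is in the spirit of
F\"uredi's delta-system method \cite{fur}, and replacing a comparison by an equality of
binary prefixes is standard. In Proposition~\ref{halfprop}, the box argument goes back to
Erd\H{o}s \cite{erd}, and polynomial arguments for programs over $\Sym(3)$ appear in
Barrington, Straubing and Th\'erien \cite{bst}.

\end{document}
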